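# Which Assumptions on Latent Confounders Permit Causal Inference? A Classification for Spatio-Temporal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal inference from spatio-temporal data requires an assumption on how hidden confounders vary. Christiansen et al. (2022) allow any number of them if they are all constant in time, or all constant in space. We study general assumptions, given by an arbitrary set of bounded fields to which each confounder must belong. Treatments are binary, responses are bounded with a mean that is Lipschitz in the confounders, and errors are exogenous and average out.

Our main result is a structure theorem. Every such assumption splits the space-time cells into small blocks and a remainder. The confounders are nearly constant within blocks and have small entropy on the remainder, and a bounded number of them can produce every on-off pattern of the blocks exactly. Under sequential overlap, this gives the exact minimax risk and the smallest detectable monotone effect, in the limit where first the sample size and then the permitted number of confounders and Lipschitz constant grow. For spatially shift-invariant assumptions and a fixed number of time points, these limits are those of time-invariant models on groups of realigned maps. Assumptions that are shift-invariant in both space and time obey a zero–one law on growing cubes: either the effect is consistently estimable, or both limits are the same as with no assumption at all.

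## 1 Introduction

### 1.1 Hidden confounders in spatio-temporal data

Suppose that a treatment $X$ and a response $Y$ are recorded at many locations over several years. Their association may be due to unrecorded variables that influence both. We rarely know what these variables are or how many there are, but we often know something about how they vary.

Christiansen et al. (2022) turn such knowledge into a method. In their latent spatial confounder model (LSCM), the confounders may be numerous and may interact with each other and with the treatment, but they must be constant in time. Comparisons within a location then remove them. This leads to a consistent estimator and an exact test, which the authors apply to armed conflict and forest loss in Colombia. They note that space and time can be exchanged, and they ask about confounders that vary slowly in time or smoothly in space.

### 1.2 Beyond time-invariance

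These questions have many relatives. Terrain is constant in time and commodity prices are constant in space, and both may act at once. Other confounders drift, come in patches, or follow a dynamical law. Existing theory mostly treats such assumptions one at a time (see Appendix A).

We treat them together. An assumption is a set $\mathcal C$ of admissible space-time fields, and the response may depend on many members of $\mathcal C$ through an unknown function. The difficulty is that $\mathcal C$ is arbitrary. It could, for example, resemble an error-correcting code, whose members can be recovered from the treated cells although no two cells need share a value. Such a class seems to offer a route to inference that is unrelated to invariance.

We show that this route closes once enough confounders may interact. Only two mechanisms remain: the confounders take nearly the same value on known groups of cells, as in the LSCM, or they have negligible entropy.

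### 1.3 Contributions and structure of the paper

We work with binary treatments, bounded responses, Lipschitz mean functions and exogenous errors. Section 2 proves that every class $\mathcal C$ decomposes into the two mechanisms above (Theorem 3). Under sequential overlap, it then derives the minimax risk, a necessary and sufficient condition for uniform consistency, and bounds on the length of confidence intervals. Section 3 determines which monotone effects a valid test can detect. Section 4 classifies shift-invariant assumptions on a lattice.

Our bounds hold in finite samples. They match in the limit where the sample grows, the errors average out, and then the permitted number of confounders and Lipschitz constant grow. We do not claim that they match for a fixed small number of confounders. The proofs are in Appendix B.

## 2 Causal effects under a general confounding assumption

### 2.1 The model

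Let $V$ be a set of $N$ space-time cells with a fixed total order, for instance by time and then by location. For $a,g\in\mathbb R^V$, write
$$\langle a,g\rangle=\frac1N\sum_v a_vg_v,\qquad \|g\|=\frac1N\sum_v|g_v|.$$
We use $|\cdot|_\infty$ for the maximum norm, and $M(\mathcal F,\delta)$ for the least number of $\|\cdot\|$-balls of radius $\delta$ that cover $\mathcal F$. A *confounder class* is any non-empty set $\mathcal C\subseteq[0,1]^V$. Throughout, we fix the law of an error field $\varepsilon=(\varepsilon_v)_{v\in V}$ with the following property.

**Assumption 1 (Errors).** The $\varepsilon_v$ are identically distributed. For a known $\nu>0$, we have $\operatorname{Var}\big(N^{-1}\sum_v\varphi_v(\varepsilon_v)\big)\le\nu^2$ for all measurable $\varphi_v$ with $|\varphi_v|\le1$.

Independent errors give $\nu=N^{-1/2}$. If the same locations are observed at $m$ time points and the errors are independent over time, as in the LSCM, then $\nu=m^{-1/2}$ works under arbitrary spatial dependence.

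**Definition 1 (Model with $\ell$ confounders).** A member of $\mathcal M_\ell$ consists of a law for $(X,H)$ on $\{0,1\}^V\times\mathcal C^\ell$ and a measurable function $f$ with values in $[0,1]$. The pair $(X,H)$ is independent of $\varepsilon$, and
$$Y_v=f(X_v,H_v,\varepsilon_v),\qquad v\in V.$$
For both $x$, the function $\mu(x,\cdot)=\mathbb E f(x,\cdot,\varepsilon_v)$ is required to be $\ell$-Lipschitz on $([0,1]^\ell,|\cdot|_\infty)$.

We observe $(X,Y)$. The index $\ell$ bounds both the number of confounders and the steepness of their influence. For binary confounders the Lipschitz condition is no restriction. Our targets are
$$\theta(x)=\frac1N\sum_v\mu(x,H_v),\qquad T=\theta(1)-\theta(0).$$
Thus $\theta$ is the average causal effect for the realized confounders, a finite-sample form of the target in Appendix C of Christiansen et al. (2022). By symmetry, we state estimation results for $\theta(1)$.

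The next condition is imposed only where we say so. Fix $\eta\in(0,1/2)$.

**Assumption 2 (Overlap).** For every $v$, the probability $e_v=\mathbb P(X_v=1\mid H,\ (X_u)_{u<v})$ lies in $[\eta,1-\eta]$ almost surely.

### 2.2 The structure of a confounder class

Let $\mathcal A_\ell$ be the set of fields $v\mapsto\phi(h^1_v,\dots,h^\ell_v)$, where $h^1,\dots,h^\ell\in\mathcal C$ and $\phi:[0,1]^\ell\to[0,1]$ is $\ell$-Lipschitz. These are the possible mean surfaces $v\mapsto\mu(x,H_v)$. The sets $\mathcal A_\ell$ contain the constants in $[0,1]$ and increase with $\ell$.

**Definition 2 (Free partitions and shattered sets).** A partition $\mathcal P$ of $V$ is *$L$-free* if the indicator of every union of its blocks belongs to $\mathcal A_L$. A set $S\subseteq V$ is *$L$-shattered* if every element of $\{0,1\}^S$ is the restriction of a field in $\mathcal A_L$.

If $\mathcal P$ is $L$-free, then $\mathcal M_L$ contains a copy of the LSCM with a binary confounder, with the blocks of $\mathcal P$ as its locations. Our main theorem says that one such copy accounts for all but a small part of the entropy of the class. Write $\operatorname{osc}_B g=\max_Bg-\min_Bg$.

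**Theorem 3 (Structure theorem).** For every $\ell\in\mathbb N$ and $\delta\in(0,1)$ there are integers $k=k(\delta)$ and $L=L(\ell,\delta)$ with the following property. For every $V$ and $\mathcal C$, there is an $L$-free partition $\mathcal P$ of $V$ into *small blocks* of at most $k$ cells and one further, possibly empty, block $V_0$, such that:

1. *(Invariance)* $\sum_{B\text{ small}}|B|\operatorname{osc}_Bg\le\delta N$ for all $g\in\mathcal A_\ell$.
2. *(Small entropy)* $M(\{g1_{V_0}:g\in\mathcal A_\ell\},\delta)\le e^{\delta N}$.

The constants do not depend on $N$ or $\mathcal C$. The main step is the following statement.

**Proposition 4 (From shattered sets to free partitions).** For every $L\in\mathbb N$ and $\delta\in(0,1)$ there is $L'=L'(L,\delta)$ such that, whenever $S$ is $L$-shattered, some $L'$-free partition has at least $|S|-\delta N$ blocks that meet $S$.

A shattered set alone does not give a statistical lower bound, because the values of a field outside $S$ may reveal its values on $S$. Proposition 4 removes this information. We apply a dictatorship test to every cell, using the confounders themselves to carry out the test. Cells that pass are approximate copies of a cell in $S$, and the other cells are switched off. A counting argument then makes the copies exact. Exactness matters, since a few erroneous cells could already encode the value of $\theta(1)$.

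### 2.3 Estimating the average causal effect

Consider the minimax risk
$$R_\ell=\inf_{\hat\theta}\ \sup\ \mathbb E|\hat\theta-\theta(1)|,$$
where the supremum is over the members of $\mathcal M_\ell$ with overlap. Estimators may depend on $\mathcal C$, $\ell$ and $\eta$. For $j\in\mathbb N$, define
$$q_j=(1-2\eta)(1-\eta)^{j-2},\qquad r(j)=\frac{q_j}{4-2q_j}.$$
The function $r$ decreases from $r(1)=\frac12-\eta$ to zero. For $\psi:\mathbb N\to[0,1]$, put
$$\Psi_L[\psi]=\max_{\mathcal P\ L\text{-free}}\ \frac1N\sum_{B\in\mathcal P}|B|\,\psi(|B|),\qquad \Gamma_L=\Psi_L[r].$$

**Theorem 5 (Minimax risk).** For every $\ell$ and $\delta>0$ there are $L=L(\ell,\delta,\eta)$ and $K=K(\delta,\eta)$ such that, for all $V$ and $\mathcal C$,
$$\Gamma_\ell\ \le\ R_\ell\ \le\ \Gamma_L+\delta+K(\nu+N^{-1/2}).$$
Hence, along every sequence of problems with $N\to\infty$ and $\nu\to0$,
$$\lim_{\ell\to\infty}\limsup_{N\to\infty}R_\ell=\lim_{\ell\to\infty}\limsup_{N\to\infty}\Gamma_\ell .$$

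In this limit, an assumption is exactly as hard as the hardest LSCM it contains, including the constant.

We say that a sequence of classes has *zero entropy* if $N^{-1}\log M(\mathcal C,\delta)\to0$ for every $\delta>0$.

**Corollary 6 (Consistency).** Along a sequence with $N\to\infty$ and $\nu\to0$, we have $R_\ell\to0$ for every $\ell$ if and only if the classes have zero entropy.

For example, with $n$ locations and $m$ time points, let $\mathcal C$ contain all time-invariant and all space-invariant fields. This class has zero entropy when $n,m\to\infty$, at any relative rate. Both types of confounder can then be present at once and interact.

### 2.4 Confidence intervals

Fix $\alpha\in(0,1/2)$. For weights $w\in[0,\infty)^V$ that vanish on the untreated cells, consider the interval
$$\langle w,Y\rangle+\Big[\inf_{g\in\mathcal A_\ell}\langle1-w,g\rangle-\frac{|w|_\infty\nu}{\sqrt\alpha},\ \ \sup_{g\in\mathcal A_\ell}\langle1-w,g\rangle+\frac{|w|_\infty\nu}{\sqrt\alpha}\Big].\tag{1}$$
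We choose $w=w(X)$ to minimize its length. This convex problem involves neither $\eta$ nor a partition.

For a partition $\mathcal P$, let $\omega_{\mathcal P}(X)$ be the fraction of cells whose block contains no treated cell.

**Theorem 7 (Length of confidence intervals).** The interval (1) covers $\theta(1)$ with probability at least $1-\alpha$ under every member of $\mathcal M_\ell$. Moreover, for every $\ell$ and $\delta>0$ there are $L=L(\ell,\delta,\eta)$ and $K=K(\delta,\eta,\alpha)$ such that, for all $V$ and $\mathcal C$, some $L$-free partition $\mathcal P$ has the following properties.

1. Under every member of $\mathcal M_\ell$ with overlap, the expected length of (1) is at most $\mathbb E\,\omega_{\mathcal P}(X)+\delta+K(\nu+N^{-1/2})$.
2. Consider any interval with coverage $1-\alpha$ on all of $\mathcal M_L$. Under every member of $\mathcal M_\ell$, its length is at least $\omega_{\mathcal P}(X)$ with probability at least $1-2\alpha$.

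In the LSCM, the locations that are never treated are the familiar obstacle to inference. Theorem 7 identifies their counterpart under every other assumption.

## 3 Testing for a causal effect

Let $H_0$ consist of the members of $\mathcal M_\ell$ for which $f$ does not depend on $x$. As in Christiansen et al. (2022), the null hypothesis places no restriction on the treatment process. Given a contrast $a=a(X)\in[-1,1]^V$, we reject when
$$\langle a,Y\rangle>\sup_{g\in\mathcal A_\ell}\langle a,g\rangle+\nu/\sqrt\alpha.\tag{2}$$

A *monotone alternative of size $\tau$* is a member of $\mathcal M_\ell$ with overlap, with $\mu(1,\cdot)\ge\mu(0,\cdot)$, and with $T\ge\tau$ almost surely. Let $\Sigma_L=\Psi_L[1_{\{1\}}]$. This is the largest fraction of cells that are singleton blocks of an $L$-free partition.

**Theorem 8 (Detection boundary).** Every test of the form (2) has level $\alpha$. For every $\ell$ and $\delta>0$ there are $L=L(\ell,\delta,\eta)$ and $K=K(\delta,\eta,\alpha)$ such that the following hold for all $V$ and $\mathcal C$.

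1. Some test of the form (2) has power at least $1-\delta-K(\nu+N^{-1/2})$ against every monotone alternative of size $\Sigma_L+\delta$.
2. There is a monotone alternative of size $\Sigma_\ell$ against which every level-$\alpha$ test has power at most $\alpha$.

We call the limit of $\Sigma_L$, taken first in the sample size and then in $L$, the *detection boundary*. Blocks of any bounded size obstruct consistent estimation, but only singleton blocks contribute to the detection boundary.

## 4 Shift-invariant assumptions

### 4.1 Classification

Many assumptions make no reference to a particular place. For these we can identify the blocks explicitly.

Let $\mathbb G=\mathbb Z^d\times\{1,\dots,m\}$ with $m$ fixed, and call $\mathbb Z^d\times\{t\}$ *layer* $t$. The group $\mathbb Z^d$ acts on $\mathbb G$ by shifts, written $v\mapsto v+s$. Let $\mathcal C^\infty\subseteq[0,1]^{\mathbb G}$ be non-empty and invariant under these shifts. We observe the window $V_n=[n]^d\times\{1,\dots,m\}$, where $[n]=\{1,\dots,n\}$, and take $\mathcal C$ to be the restriction of $\mathcal C^\infty$ to $V_n$.

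Layer $t$ and its cells are *active* if the restrictions of $\mathcal C^\infty$ to $[n]^d\times\{t\}$ do not have zero entropy. Two cells $u,v$ are *tied* if
$$\sup_{h\in\mathcal C^\infty}\ n^{-d}\sum_{s\in[n]^d}|h_{u+s}-h_{v+s}|\longrightarrow0 .$$
Being tied is a shift-invariant equivalence relation.

**Theorem 9 (Classification).** The active layers split into groups $G_1,\dots,G_p$, where $p\ge0$, and there are vectors $a_t\in\mathbb Z^d$ such that the tie classes of active cells are exactly the sets
$$\{(s+a_t,t):t\in G_j\},\qquad s\in\mathbb Z^d,\ j\le p.$$
For every non-increasing $\psi:\mathbb N\to[0,1]$ that tends to zero,
$$\lim_{L\to\infty}\liminf_{n\to\infty}\Psi_L[\psi]=\lim_{L\to\infty}\limsup_{n\to\infty}\Psi_L[\psi]=\sum_{j=1}^p\frac{|G_j|}m\,\psi(|G_j|).\tag{3}$$
In particular, if $\nu\to0$, the corresponding limits of $R_\ell$ equal $\sum_j\frac{|G_j|}m\,r(|G_j|)$, and the detection boundary is $\frac1m\#\{j:|G_j|=1\}$.

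For these two quantities, every shift-invariant assumption is thus equivalent to the following one. Some time points carry no confounding. The others form groups, and within each group the confounders are time-invariant once the maps have been shifted into alignment.

Now suppose that the assumption also makes no reference to a particular time. We regard time as a lattice coordinate, so that $d=3$ and $m=1$. Errors that are independent over time then give $\nu\to0$ under any spatial dependence.

**Corollary 10 (Zero–one law).** Let $\mathcal C^\infty\subseteq[0,1]^{\mathbb Z^d}$ be non-empty and shift-invariant, let $V_n=[n]^d$, and suppose $\nu\to0$. Exactly one of the following holds.

1. The class has zero entropy. Then $R_\ell\to0$ for every $\ell$, and the detection boundary is $0$.
2. The class does not have zero entropy. Then the limiting minimax risk, as $n\to\infty$ and then $\ell\to\infty$, is $\frac12-\eta$, and the detection boundary is $1$. These are the values for the unrestricted class $[0,1]^{\mathbb Z^d}$.

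The first case contains time-invariant fields, space-invariant fields, the orbits of a fixed finite-state cellular automaton, and finite unions of such classes.

The second case contains the indicators of unions of space-time cubes of side $100$. It also contains the fields that change by at most a fixed $\lambda>0$ between neighbouring cells. An error bound for slowly varying confounders, as sought by Christiansen et al. (2022), must therefore depend on their number or on the steepness of their influence.

### 4.2 Interpretation for short panels

**Example 11 (Nineteen annual maps).** Take $d=2$ and $m=19$, the number of years in the Colombian study, and assume that spatial dependence is weak enough for $\nu\to0$. In each row below, all layers are active.

| Each confounder is | Group sizes | Limiting risk | Detection boundary |
|---|---|---|---|
| time-invariant | $19$ | $r(19)$ | $0$ |
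| time-invariant except along at most ten unknown lines | $19$ | $r(19)$ | $0$ |
| time-invariant within years 1–12 and within years 13–19 | $12,\,7$ | $\frac{12r(12)+7r(7)}{19}$ | $0$ |
| time-invariant or space-invariant | all $1$ | $\frac12-\eta$ | $1$ |
| time-invariant or drifting one cell east per year | all $1$ | $\frac12-\eta$ | $1$ |

For $\eta=0.05$, we have $r(19)\approx0.116$ and $r(1)=0.45$. In the last two rows, each of the two types of confounder has detection boundary $0$ on its own. Allowing both raises it to $1$.

## 5 Conclusions and future work

We have shown that every class of bounded confounder fields decomposes into approximate invariance on blocks and a part of small entropy. When arbitrarily many confounders may interact, this decomposition determines the limits of estimation and testing in our model. The LSCM with finitely many time points is the general obstruction to consistent estimation.

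Several questions remain. The level $L(\ell,\delta)$ in our proof is large, and sharp results for a few confounders will depend on finer properties of the class. Our procedures need not be computationally efficient. Finally, we have excluded spill-over between cells, feedback from responses to later treatments, and continuous treatments. Theorem 3 makes no reference to the treatment, so it may be useful in these settings too.

## Appendix A. Related work

**Particular assumptions.** For time-invariant heterogeneity in short panels, Chernozhukov et al. (2013) bound average effects in terms of the units that never receive a given treatment. Theorem 7 extends this principle to arbitrary classes. Fernández-Val et al. (2021) and Athey and Imbens (2025) obtain consistency with interacting unit and time confounders, so the example after Corollary 6 is close to their results. Schur and Peters (2024) treat spectrally sparse confounders in a linear model.

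**Characterizations.** Datta and Stein (2025), Tang et al. (2026) and Huang (2026) give estimability or identifiability conditions for spatial models specified through covariances or spectra. Cai et al. (2025) characterize identifiability from i.i.d. observations. These works do not address arbitrary classes of interacting fields. The entropy condition in Corollary 6 parallels the one for uniform laws of large numbers (Dudley et al., 1991). Theorem 8(2) is in the spirit of Shah and Peters (2020).

**Statistical tools.** Lemma 14, and with it the sufficiency half of Corollary 6, is a standard balancing argument; compare Kallus (2020) and Hirshberg and Wager (2021). Interval (1) follows the bias-aware approach of Armstrong and Kolesár (2021).

**Combinatorial tools.** The closest structure theorem we know is that of Gishboliner, Sudakov and Tomon (2022). If the linear span of a set family barely grows under intersections, they split the ground set into classes of twins and a remainder of small dimension. We likewise iterate until growth stops. Linear spans, however, allow unboundedly many terms, and dimension does not measure entropy: the singletons span the whole space but have zero entropy.

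The test in Proposition 4 combines the linearity test of Blum et al. (1993) with the not-all-equal test of Kalai (2002), as in O'Donnell (2014, Chapter 7). Farah (1998) studies related stability questions for Boolean algebras. The link between positive entropy and shattered sets of positive density is well known in dynamics (Kerr and Li, 2007). To our knowledge, the exact free partitions of Proposition 4 and Theorem 3, and the resulting classification, are new.

## Appendix B. Proofs

### B.1 Preliminaries

A field has *bounded level* if it belongs to $\mathcal A_{L'}$ for an $L'$ that depends only on the fixed numerical parameters of the argument. If $g^1,\dots,g^p\in\mathcal A_L$ and $\phi:[0,1]^p\to[0,1]$ is $K$-Lipschitz, then $\phi(g^1,\dots,g^p)\in\mathcal A_{L'}$ for every $L'\ge L\max(p,K)$. Bounded level is therefore preserved by boundedly many operations with bounded Lipschitz constants.

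The ramp $\rho_{a,b}$ equals $0$ on $(-\infty,a]$, equals $1$ on $[b,\infty)$, and is linear in between.

With $\operatorname{Ent}$ the binary entropy in bits, we have $\sum_{i\le pn}\binom ni\le2^{\operatorname{Ent}(p)n}$ for $p\le1/2$, and $\operatorname{Ent}(1/4)<5/6$. The Sauer–Shelah lemma (Sauer, 1972) says that a family of more than $\sum_{i\le j}\binom ni$ subsets of an $n$-set induces all subsets of some $(j+1)$-set.

**Lemma 12.** For every $\delta\in(0,1)$ there is $\kappa=\kappa(\delta)\in(0,1)$ with the following property. If $\mathcal F\subseteq[-1,1]^V$ and $M(\mathcal F,\delta)>e^{\delta N}$, then there are $z\in\mathbb R$ and $S\subseteq V$ with $|S|\ge\kappa N$ such that, for every $A\subseteq S$, some $g\in\mathcal F$ is at least $z+\kappa$ on $A$ and at most $z$ on $S\setminus A$.

*Proof.* Let $\operatorname{vc}(\mathcal F,t)$ be the largest size of a set $S$ with thresholds $(z_v)_{v\in S}$ such that, for every $A\subseteq S$, some $g\in\mathcal F$ has $g_v\ge z_v+t$ on $A$ and $g_v\le z_v$ on $S\setminus A$. Mendelson and Vershynin (2003, Theorem 1) prove that the $L^2$ covering number of $\mathcal F$ at radius $\delta$, under any probability measure, is at most $(2/\delta)^{C\operatorname{vc}(\mathcal F,c\delta)}$ for absolute constants $C,c>0$. The same bound then holds for $M(\mathcal F,\delta)$.

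Hence $\operatorname{vc}(\mathcal F,c\delta)\ge\delta N/(C\log(2/\delta))$. Cover $[-1,1]$ by $\lceil4/(c\delta)\rceil$ intervals of length $c\delta/2$. Keep the cells whose thresholds lie in the most popular interval, and let $z$ be its right endpoint. ∎

If $\mathcal F\subseteq\mathcal C$, applying $\rho_{z,z+\kappa}$ shows that $S$ is shattered at bounded level.

**Lemma 13 (Separation).** Let $\mathcal P$ be $L$-free, let $g=(g^1,\dots,g^p)\in\mathcal A_L^p$, and let $\kappa>0$. Suppose that $A_0,A_1\subseteq V$ satisfy $|g_u-g_v|_\infty\ge\kappa$ whenever $u\in A_0$ and $v\in A_1$ lie in the same block. Then some field of level bounded in terms of $(L,p,\kappa)$ equals $0$ on $A_0$ and $1$ on $A_1$.

*Proof.* Cover $[0,1]^p$ by boundedly many cubes $Q$ of side $\kappa/2$. Let $Z_Q$ be the union of the blocks that contain some $v\in A_1$ with $g_v\in Q$. The field
$$u\mapsto\max_Q\ 1_{Z_Q}(u)\,\big(1-2\operatorname{dist}(g_u,Q)/\kappa\big)_+$$
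has the required properties. ∎

### B.2 Proof of Proposition 4

We may assume $S\ne\emptyset$. For each $\sigma\in\{\pm1\}^S$, choose $F(\sigma)\in[-1,1]^V$ with $(1+F(\sigma))/2\in\mathcal A_L$ and $F_s(\sigma)=\sigma_s$ for $s\in S$.

**Step 1: testing each cell.** Let $\sigma,\tau$ be independent and uniform on $\{\pm1\}^S$. Let $a,b,c\in\{\pm1\}^S$ be such that the triples $(a_s,b_s,c_s)$ are independent and uniform on the six non-constant triples. Define
$$6D_v=\big|1-F_v(\sigma)F_v(\tau)F_v(\sigma\tau)\big|+\big|1+F_v(a)F_v(b)+F_v(b)F_v(c)+F_v(c)F_v(a)\big|.$$
Every realization of $D$ lies in $[0,1]^V$, has bounded level and vanishes on $S$. Put $d_v=\mathbb ED_v$. We claim that there is a map $\pi:V\to S$, equal to the identity on $S$, with
$$\mathbb E|F_v(\sigma)-\sigma_{\pi(v)}|\le48\,d_v.\tag{4}$$

This is immediate if $v\in S$ or $d_v>1/24$. Otherwise, let $\hat F(A)=\mathbb E[F_v(\sigma)\prod_{s\in A}\sigma_s]$, so that $\sum_A\hat F(A)^2\le1$. The first term of $D_v$ gives $\sum_A\hat F(A)^3\ge1-6d_v$. Some $A_0$ therefore has $\hat F(A_0)\ge1-6d_v\ge3/4$.

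The variables $a_s,b_s,c_s$ are uniform signs with pairwise correlation $-1/3$. The second term of $D_v$ thus gives
$$6d_v\ \ge\ 1+3\sum_A(-\tfrac13)^{|A|}\hat F(A)^2\ \ge\ \sum_A\big(1+3(-\tfrac13)^{|A|}\big)\hat F(A)^2 .$$
The coefficient in the last sum is $0$ for $|A|=1$ and at least $8/9$ otherwise. If $|A_0|\neq1$, we obtain $6d_v\ge\frac89\cdot\frac9{16}=\frac12$, a contradiction. So $A_0=\{s\}$ for some $s$, and $\mathbb E|F_v(\sigma)-\sigma_s|=1-\hat F(A_0)\le6d_v$. This proves (4).

**Step 2: switching off the cells that fail.** Let $J=J(\delta)$ be a large integer. Put $Q=\prod_{i=1}^J(1-D^i)$ for independent copies $D^i$ of $D$. Since $d_v\mathbb EQ_v=d_v(1-d_v)^J\le1/J$, we can fix a realization with $\langle Q,d\rangle\le1/J$. It has bounded level and equals $1$ on $S$.

Divide $[1/2,1]$ into $J$ equal intervals. The interior $(z,z')$ of one of them contains $Q_v$ for at most $N/J$ cells. Let $W=\{v:Q_v\ge z'\}$. Then
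$$S\subseteq W,\qquad \|\rho_{z,z'}(Q)-1_W\|\le1/J,\qquad \langle1_W,d\rangle\le2/J .$$

For $A\subseteq S$, let $\sigma^A$ equal $1$ on $A$ and $-1$ elsewhere, and define
$$A^*=\{v\in W:\pi(v)\in A\},\qquad g^A=\rho_{z,z'}(Q)\,\frac{1+F(\sigma^A)}2 .$$
The map $A\mapsto A^*$ preserves unions, intersections and symmetric differences. The fields $g^A$ have bounded level. For a uniformly random $A$, (4) gives $\mathbb E\|g^A-1_{A^*}\|\le49/J$.

**Step 3: cancelling the errors.** By Markov's inequality, a fraction at least $1-49J^{-1/2}$ of the sets $A$ satisfy $\|g^A-1_{A^*}\|\le J^{-1/2}$. For these sets, round each coordinate of $g^A-1_{A^*}$ towards zero to a multiple of $1/8$. The result has at most $8J^{-1/2}N$ non-zero coordinates, each with $16$ possible values. The number of possible results is therefore at most
$$2^{(\operatorname{Ent}(8J^{-1/2})+32J^{-1/2})N}.$$
For $J$ large enough in terms of $\delta$, and for all $N\ge1$, some family $\mathcal S$ of at least $2^{|S|-\delta N/24}$ sets shares one rounded vector.

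If $A,A'\in\mathcal S$, then $g^A-g^{A'}$ is within $1/4$ of $1_{A^*}-1_{A'^*}$ at every cell. Hence
$$\rho_{1/4,\,3/4}\big(|g^A-g^{A'}|\big)=1_{(A\triangle A')^*}.$$
So $1_{A^*}$ has bounded level for every $A$ in the family $\mathcal D=\{A'\triangle A'':A',A''\in\mathcal S\}$.

**Step 4: obtaining all subsets.** For any $U\subseteq S$, at least $2^{|U|-\delta N/24}$ members of $\mathcal S$ agree outside $U$. So at least that many members of $\mathcal D$ are subsets of $U$. If $|U|\ge\delta N/4$, this number is at least
$$2^{5|U|/6}>\sum_{i\le|U|/4}\binom{|U|}{i}.\tag{5}$$

Suppose that $|U|\ge\delta N$. By (5) and the Sauer–Shelah lemma, $\mathcal D$ induces all subsets of some $U_1\subseteq U$ with $|U_1|>|U|/4$. Applying (5) to $U_1$ gives a member $U_2\in\mathcal D$ with $U_2\subseteq U_1$ and $|U_2|>|U|/16$. Every subset of $U_2$ is then the intersection of $U_2$ with a member of $\mathcal D$.

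Start from $U=S$, remove $U_2$ from $U$, and repeat while $|U|\ge\delta N$. This stops after at most $1+16\log(1/\delta)$ rounds. The union $S_0$ of the removed sets has more than $|S|-\delta N$ elements. Every $A\subseteq S_0$ is a union of boundedly many intersections of two members of $\mathcal D$, so both $1_{A^*}$ and $1-1_{A^*}$ have bounded level.

The sets $\{s\}^*$ for $s\in S_0$, together with $V\setminus S_0^*$ if it is non-empty, therefore form a partition that is free at bounded level. Since $s\in\{s\}^*$, the proposition follows. ∎

### B.3 Proof of Theorem 3

Put $k=\lceil(2/\delta)\log(1+2/\delta)\rceil$ and $\gamma=\delta/k\le\delta/2$. Given a partition $\mathcal P$, choose a set $S_0$ with one representative from each block. Let $\bar g$ be the block-constant field that agrees with $g$ on $S_0$. We first find a partition, free at bounded level, such that

- (a) $\sum_{B\in\mathcal P}\operatorname{osc}_Bg\le\gamma N$ for all $g\in\mathcal A_\ell$;
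- (b) $M(\{g-\bar g:g\in\mathcal A_\ell\},\gamma)\le e^{\gamma N}$.

Suppose that $\mathcal P$ is $L$-free with $L\ge\ell$, and that (a) or (b) fails. We show that a set of at least $|\mathcal P|+cN$ cells is shattered at a level bounded in terms of $(L,\gamma)$, where $c>0$ depends only on $\gamma$.

*If (a) fails* for $g$, at least $\gamma N/2$ blocks contain two cells at which $g$ differs by at least $\gamma/2$. Take two such cells from each of these blocks, and one cell from every other block. By Lemma 13, this set is shattered at bounded level.

*If (b) fails*, Lemma 12 gives $\kappa=\kappa(\gamma)$, a number $z$ and a set $S_1$ with $|S_1|\ge\kappa N$. All fields $g-\bar g$ vanish on $S_0$, so $S_1\cap S_0=\emptyset$. Rounding $\bar g$ down to a multiple of $\kappa/3$ gives a field of bounded level, because its superlevel sets are unions of blocks. For each $A\subseteq S_1$ we thus obtain a difference $y^A$ of two fields of bounded level with
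$$y^A\ge z+\kappa\ \text{ on }A,\qquad y^A\le z+\tfrac\kappa3\ \text{ on }S_1\setminus A,\qquad 0\le y^A\le\tfrac\kappa3\ \text{ on }S_0.$$
The field $Z=\rho_{\kappa/3,\,2\kappa/3}(y^{S_1}-y^\emptyset)$ equals $1$ on $S_1$ and $0$ on $S_0$. As $A$ ranges over subsets of $S_1$ and $U$ over unions of blocks, the fields
$$Z\,\rho_{z+\kappa/3,\,z+\kappa}(y^A)+(1-Z)1_U$$
shatter $S_0\cup S_1$.

In both cases, Proposition 4 gives a partition with at least $|\mathcal P|+cN/2$ blocks that is free at a level bounded in terms of $(L,\gamma)$. Start from $\{V\}$ and repeat. A partition has at most $N$ blocks, so (a) and (b) hold after at most $2/c$ rounds. The final level depends only on $(\ell,\delta)$.

Now merge all blocks with more than $k$ cells into $V_0$. Merging preserves freeness, and (a) gives statement 1. At most $N/k$ blocks were merged, so the fields $\bar g1_{V_0}$ are covered by $(1+2/\delta)^{N/k}\le e^{\delta N/2}$ balls of radius $\delta/2$. Together with (b), this gives statement 2. ∎

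### B.4 Proof of Theorem 5

We use two facts repeatedly. First, let $a=a(X)$. By Assumption 1, conditionally on $(X,H)$,
$$\langle a,Y\rangle\ \text{ has mean }\ N^{-1}\sum_va_v\mu(X_v,H_v)\ \text{ and standard deviation at most }\ |a|_\infty\nu.\tag{6}$$
Second, call $Z=N^{-1}\sum_vc_v(X_v-e_v)$ a *martingale term with bound $c$* if each $c_v$ is determined by $H$ and $(X_u)_{u<v}$, and $|c_v|\le c$. Its summands are orthogonal, so $\mathbb E|Z|\le cN^{-1/2}$.

**Lemma 14 (Balancing).** Let $V_0$ satisfy statement 2 of Theorem 3 with accuracy $\delta'\in(0,1)$. For $x\in\{0,1\}$, let $w^x=w^x(X)$ minimize $\sup_{g\in\mathcal A_\ell}|\langle w-1_{V_0},g\rangle|$ over all $w\in[0,1/\eta]^V$ supported on $\{v\in V_0:X_v=x\}$. Call the minimum $I^x$. Under overlap,
$$\mathbb EI^x\le\iota:=3\eta^{-1}\big(\sqrt{\delta'}+N^{-1/2}\big).$$

*Proof.* The weights $w^*_v=1_{V_0}(v)X_v/e_v$ are feasible for $x=1$. The variables $w^*_v-1_{V_0}(v)$ are martingale differences bounded by $1/\eta$. For fixed $g\in[0,1]^V$, Hoeffding's lemma shows that $\langle w^*-1_{V_0},g\rangle$ is sub-Gaussian with variance proxy $1/(\eta^2N)$. Taking the maximum over a $\delta'$-net of size at most $e^{\delta'N}$ gives
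$$\mathbb EI^1\le\eta^{-1}\Big(\delta'+\sqrt{2(\delta'N+\log2)/N}\Big)\le\iota .$$
The case $x=0$ is symmetric. ∎

**Upper bound.** Apply Theorem 3 with accuracy $\delta'$. For a small block $B=\{v_1<\dots<v_j\}$, put $c=2/(2-q_j)$ and $U_i=\prod_{i'\le i}(1-X_{v_{i'}})$, with $U_0=1$. We give weight only to the first treated cell of the block:
$$w_{v_i}=jc\,U_{i-1}X_{v_i}\quad(i<j),\qquad w_{v_j}=\frac{jc\,U_{j-1}X_{v_j}}{1-\eta}.$$
Then $\Lambda_B:=j^{-1}\sum_{v\in B}w_v\le4$. The estimator is
$$\hat\theta=\langle w^1,Y\rangle+\frac1N\sum_{v\notin V_0}\Big\{\tfrac12+w_v\big(Y_v-\tfrac12\big)\Big\}.$$
Let $g_v=\mu(1,H_v)$, and let $g_B$ be its mean over $B$. By (6), Lemma 14 and statement 1 of Theorem 3,
$$\mathbb E|\hat\theta-\theta(1)|\le\max(4k,\eta^{-1})\,\nu+\iota+4\delta'+\mathbb E|\xi|,$$
where
$$\xi=\frac1N\sum_{B\text{ small}}|B|(\Lambda_B-1)\big(g_B-\tfrac12\big).$$

To bound $\xi$, write
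$$\frac{\Lambda_B}c=1-U_{j-1}\Big(1-\frac{e_{v_j}}{1-\eta}\Big)+\frac{U_{j-1}(X_{v_j}-e_{v_j})}{1-\eta}.$$
The large bracket lies in $[0,\frac{1-2\eta}{1-\eta}]$. Iterating $U_i\le(1-\eta)U_{i-1}-U_{i-1}(X_{v_i}-e_{v_i})$ gives
$$U_{j-1}\le(1-\eta)^{j-1}-\sum_{i<j}(1-\eta)^{j-1-i}U_{i-1}(X_{v_i}-e_{v_i}).$$
Since $c-1=1-c(1-q_j)=2r(j)$, it follows that
$$\pm(\Lambda_B-1)\le2r(j)+\sum_{v\in B}c_v^\pm(X_v-e_v),$$
where $c_v^\pm$ is determined by earlier treatments and $|c_v^\pm|\le4$.

The number $g_B-\frac12$ is determined by $H$ and has absolute value at most $\frac12$. Hence $\pm\xi\le\Gamma_L+Z^\pm$ for martingale terms $Z^\pm$ with bound $2k$. This gives $\mathbb E|\xi|\le\Gamma_L+4kN^{-1/2}$. Choosing $\delta'$ small in terms of $(\delta,\eta)$ proves the upper bound.

**Lower bound.** Let $\mathcal P$ attain $\Gamma_\ell$. Consider a block of size $j$, and write $q=q_j$. Let $P_0$ be the law of $j$ independent Bernoulli$(\eta)$ treatments. Define $P_1$ by
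$$P_0=(1-q)P_1+q\,\delta_{\mathbf 0},$$
where $\delta_{\mathbf 0}$ is the point mass at the untreated vector. This defines a probability law because $(1-\eta)^j-q=\eta^2(1-\eta)^{j-2}>0$.

The law $P_1$ satisfies overlap. After a treated cell, the conditional treatment probability is $\eta$. If the first $i-1$ cells are untreated, it is $\eta/(1-q(1-\eta)^{1-i})$. This is at least $\eta$, increases with $i$, and equals $1-\eta$ at $i=j$.

Put $p=1/(2-q)$, so that $1-p=(1-q)p$. Independently for each block $B$, draw $\zeta_B\in\{0,1\}$ with $\mathbb P(\zeta_B=0)=p$, and draw the treatments in $B$ from $P_{\zeta_B}$. Under the prior "$+$", set $g=1-\zeta_B$ on $B$. Under the prior "$-$", set $g=\zeta_B$ on $B$. Let $Y_v=X_vg_v$. Since $\mathcal P$ is $\ell$-free, each value of $\zeta$ defines a member of $\mathcal M_\ell$ with deterministic confounders and overlap.

For $x\ne\mathbf 0$ and either value of $g$ on $B$, the probability of observing $x$ together with that value is $pP_0(x)=(1-p)P_1(x)$ under both priors. For $x=\mathbf0$, the value of $g$ is not observed. The data therefore have the same law under both priors, and
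$$R_\ell\ge\tfrac12\big(\mathbb E_+\theta(1)-\mathbb E_-\theta(1)\big)=\Gamma_\ell,$$
because $p-\frac12=r(j)$.

The limit statement follows since $\Gamma_\ell$ and $R_\ell$ increase with $\ell$ and $\delta$ is arbitrary. ∎

### B.5 Proof of Corollary 6

The $\ell$-Lipschitz functions $[0,1]^\ell\to[0,1]$ have finite nets in the supremum norm, and $\|\phi(h)-\phi(\tilde h)\|\le\ell\sum_i\|h^i-\tilde h^i\|$. Zero entropy therefore passes from $\mathcal C$ to $\mathcal A_\ell$. For each $\delta'$, Lemma 14 eventually applies with $V_0=V$. The estimator $\langle w^1,Y\rangle$ then has risk at most $\iota+\nu/\eta$, so $R_\ell\to0$.

Conversely, suppose the classes do not have zero entropy. Then $M(\mathcal C,\delta)>e^{\delta N}$ along a subsequence, for some $\delta>0$. Lemma 12 and Proposition 4 give fixed $L$ and $c>0$, and $L$-free partitions with at least $cN$ blocks. At least $cN/2$ of these blocks have at most $2/c$ cells. Hence $R_L\ge\Gamma_L\ge\frac c2\,r(\lceil2/c\rceil)>0$ along the subsequence. ∎

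### B.6 Proof of Theorem 7

Coverage follows from (6) and Chebyshev's inequality. Let $\mathcal P$ be the partition from Theorem 3 with accuracy $\delta'$, and let $L_0$ be its level.

For statement 1, use the weights $w^1$ on $V_0$. In each small block $B$ that has a treated cell, put weight $|B|$ on one such cell. For every $g\in\mathcal A_\ell$,
$$-I^1-\delta'\le\langle1-w,g\rangle\le\omega_{\mathcal P}(X)+I^1+\delta' .$$
The minimal length of (1) is thus at most $\omega_{\mathcal P}(X)+2I^1+2\delta'+2\max(k,\eta^{-1})\nu/\sqrt\alpha$. Apply Lemma 14 and choose $\delta'$ small.

For statement 2, put $L=\ell+L_0$. Fix a member of $\mathcal M_\ell$ and condition on $(X,H)=(x,h)$. The indicator of the union of the untreated blocks equals $\phi(h')$ for some $h'\in\mathcal C^{L_0}$ and some $L_0$-Lipschitz $\phi$. For $b\in\{0,1\}$, consider deterministic treatments $x$, confounders $(h,h')$, and the response function
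$$f^b(0,\cdot)=f(0,\cdot),\qquad f^b(1,\cdot)=(1-\phi)f(1,\cdot)+b\phi .$$
Both choices belong to $\mathcal M_L$, and both reproduce the conditional law of the data. Their values of $\theta(1)$ differ by $\omega_{\mathcal P}(x)$. The interval contains both values with probability at least $1-2\alpha$. ∎

### B.7 Proof of Theorem 8

Under $H_0$, the conditional mean in (6) is $\langle a,g\rangle$ for some $g\in\mathcal A_\ell$. Chebyshev's inequality gives the level.

For statement 1, apply Theorem 3 with accuracy $\delta'$. Order each small block cyclically, and write $v^+$ and $v^-$ for the successor and predecessor of $v$. Define
$$a=\eta^2(w^1-w^0)\ \text{ on }V_0,\qquad a_v=X_v(1-X_{v^+})-X_{v^-}(1-X_v)\ \text{ elsewhere}.$$
On a small block, $\sum_va_vg_v=\sum_vX_v(1-X_{v^+})(g_v-g_{v^+})$. Hence $\sup_{g\in\mathcal A_\ell}|\langle a,g\rangle|\le\delta'+I^0+I^1$.

Let $g^x_v=\mu(x,H_v)$ and $\Delta=g^1-g^0\in[0,1]^V$. The conditional mean of $\langle a,Y\rangle$ is $\langle a,g^0\rangle+\langle aX,\Delta\rangle$. The cells of $V_0$ contribute at least $\eta^2\langle1_{V_0},\Delta\rangle-2I^1$ to the second term.

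In a small block with at least two cells, $a_vX_v=X_v(1-X_{v^+})$. This is a product $J_uJ_{u'}$ of indicators at two cells $u<u'$. Their conditional probabilities $p_u,p_{u'}$, given $H$ and the earlier treatments, are at least $\eta$. Therefore
$$J_uJ_{u'}\ge\eta^2+\eta(J_u-p_u)+J_u(J_{u'}-p_{u'}).$$
Each cell occurs in two such products, and the singleton blocks contribute at most $\Sigma_L$ to $T$. Hence
$$\langle aX,\Delta\rangle\ge\eta^2(T-\Sigma_L)-2I^1+Z$$
for a martingale term $Z$ with bound $2$.

The left side of (2) minus the right side is thus at least $\eta^2\delta-\xi$, where $\xi\ge0$ and
$$\mathbb E\xi\le2\delta'+6\iota+2N^{-1/2}+\nu+\nu/\sqrt\alpha .$$
By Markov's inequality, the test fails to reject with probability at most $\mathbb E\xi/(\eta^2\delta)$. Choosing $\delta'$ small proves statement 1.

For statement 2, let $S$ be the union of the singleton blocks of a partition attaining $\Sigma_\ell$. Let the $X_v$ be independent fair coins, and let $Y=X1_S$. This is a monotone alternative with $T=\Sigma_\ell$. For every $x$, the field $x1_S$ belongs to $\mathcal A_\ell$. So the data set $(x,x1_S)$ is generated with probability one by a member of $H_0$. A level-$\alpha$ test rejects each such data set with probability at most $\alpha$. ∎

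### B.8 Proof of Theorem 9 and Corollary 10

**Tie classes.** Suppose that $(0,t)$ is tied to $(a,t)$ with $a\ne0$. Then it is tied to $(ia,t)$ for every $i$. Fix $J$ and partition $\mathbb Z^d$ into progressions of length $J$ and step $a$. All but $o(n^d)$ points of $[n]^d$ lie in progressions contained in $[n]^d$. On layer $t$, the admissible fields are therefore uniformly within $o(1)$ of fields that are constant on the progressions. The normalized log covering number at radius $\delta$ is asymptotically at most $J^{-1}\log(1+2/\delta)$. Since $J$ is arbitrary, the layer is inactive.

If cells of two layers are tied, the fields on these layers agree up to a fixed shift and a uniform $o(1)$ error. So either both layers are active or neither is. The class of an active cell thus consists of active cells, with at most one in each layer. Shift-invariance gives the stated form. Write $k_t=|G_j|$ for $t\in G_j$.

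**Upper bound in (3).** Fix $L$, and let $\mathcal P_n$ be any $L$-free partitions of $V_n$.

Let $u,v$ be tied, and consider the shifts $s$ for which $u+s$ and $v+s$ both lie in $V_n$. The Lipschitz condition gives $\sum_s|g_{u+s}-g_{v+s}|=o(n^d)$, uniformly over $g\in\mathcal A_L$. Take $g$ to be the indicator of a uniformly random union of blocks. The expected sum is half the number of these pairs that $\mathcal P_n$ separates. So all but $o(n^d)$ cells of an active layer $t$ lie in blocks of size at least $k_t$.

On an inactive layer, $\mathcal A_L$ has zero entropy, by the argument in B.5. Suppose that, for some fixed $j$ and $c>0$ and infinitely many $n$, at least $cn^d$ cells of this layer lie in blocks of size at most $j$. Choosing one of these cells per block gives a shattered set $S$ in the layer with $|S|\ge cn^d/j$. An $\ell^1$-ball of unnormalized radius $|S|/8$ contains at most $2^{5|S|/6}$ binary patterns on $S$. At least $2^{|S|/6}$ such balls are needed to cover all patterns, which contradicts zero entropy.

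Since $\psi$ decreases to zero, these two facts bound $\limsup_n\Psi_L[\psi]$ by the right side of (3).

**Lower bound in (3).** Assume that some layer is active, and fix $\delta\in(0,1/3)$. In this part, "bounded" means independent of the window size.

*Step 1: an invariant random family of small blocks.* Let $t$ be active. By Lemma 12 and Proposition 4, there are $L_0$ and $c>0$ such that, for infinitely many $n'$, an $L_0$-free partition of $V_{n'}$ has at least $c|V_{n'}|$ blocks meeting layer $t$. At least a fraction $c/2$ of that layer then lies in blocks with at most $k=\lceil2/c\rceil$ cells. We may use the same $L_0$, $c$ and $k$ for all active layers.

Keep only the blocks with at most $k$ cells, and shift them by $-s$ for $s$ uniform on $[n']^d$. Encode this random family by the set of pairs of cells, including equal cells, that lie in a common member. This is an element of the compact space $\{0,1\}^{\mathbb G\times\mathbb G}$.

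A weak subsequential limit is a random family $\mathcal Q$ of disjoint sets of at most $k$ cells. Its law is shift-invariant, and it covers each cell of layer $t$ with probability at least $c/2$. Almost surely, for every $n$, every union of its members restricts to an indicator in $\mathcal A_{L_0}$ on $V_n$. Indeed, this property depends on finitely many coordinates of the encoding. Before the limit, it holds whenever $V_n+s\subseteq V_{n'}$, an event whose probability tends to one.

*Step 2: covering almost all active cells.* Take boundedly many independent copies of these families, enough for each active layer, and list them in a fixed order. From every member of each family, remove the cells covered by earlier families. We obtain a shift-invariant family $\mathcal Q'$ of disjoint sets of at most $k$ cells that covers each active cell with probability at least $1-\delta$.

A union of members of $\mathcal Q'$ is a bounded Boolean combination of unions from the original families. The traces of $\mathcal Q'$ on $V_n$, together with the uncovered remainder, thus form a partition that is free at bounded level.

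The members are finite, and there are finitely many cells up to shifts. We can therefore choose $R$ such that each active cell lies, with probability at least $1-2\delta$, in a member of spatial diameter at most $R$.

*Step 3: separating cells that are not tied.* Up to shifts, there are finitely many untied pairs $(u,v)$ at spatial distance at most $R$. So there is $\kappa>0$ such that, for each of them and for infinitely many $n'$, some $h\in\mathcal C^\infty$ satisfies
$$(n')^{-d}\sum_{s\in[n']^d}|h_{u+s}-h_{v+s}|\ge3\kappa .$$

Fix $n$, take such an $n'$ sufficiently large, and shift $h$ by a uniform element of $[n']^d$. At every translate of $(u,v)$ inside $V_n$, the resulting random member of $\mathcal C$ has expected absolute difference at least $2\kappa$. The difference is thus at least $\kappa$ with probability at least $\kappa$.

For each of the finitely many pairs, take $\lceil\kappa^{-1}\log(k/\delta)\rceil$ independent copies of this random field, independently of $\mathcal Q'$. Collect them in a vector field $g$ of bounded dimension. Every untied pair in $V_n$ at distance at most $R$ satisfies $|g_u-g_v|_\infty\ge\kappa$ with probability at least $1-\delta/k$.

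Within the trace of each member of $\mathcal Q'$, join $u$ and $v$ if $|g_u-g_v|_\infty<\kappa/k$, and split the trace into its connected components. By Lemma 13, the refined partition is free at a bounded level $L$. Two cells in one component satisfy $|g_u-g_v|_\infty<\kappa$. Hence, with probability at least $1-3\delta$, the block of a given active cell is contained in its tie class.

Taking expectations and using that $\psi$ is non-increasing, we obtain for every $n$
$$\Psi_L[\psi]\ \ge\ \frac{1-3\delta}m\sum_{t\text{ active}}\psi(k_t).$$
This proves (3). The remaining statements of Theorem 9 follow by taking $\psi=r$, together with Theorem 5, and $\psi=1_{\{1\}}$.

For Corollary 10, take $m=1$. The single layer is either inactive or forms a group of size one. The unrestricted class is of the second kind. ∎

## References

Armstrong, T. B. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89.

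Athey, S. and Imbens, G. (2025). Identification of average treatment effects in nonparametric panel models. arXiv:2503.19873.

Blum, M., Luby, M. and Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences* 47.

Cai, Y., Kalavasis, A., Mamali, K., Mehrotra, A. and Zampetakis, M. (2025). What makes treatment effects identifiable? Characterizations and estimators beyond unconfoundedness. arXiv:2506.04194.

Chernozhukov, V., Fernández-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81.

Christiansen, R., Baumann, M., Kuemmerle, T., Mahecha, M. D. and Peters, J. (2022). Toward causal inference for spatio-temporal data: conflict and forest loss in Colombia. *Journal of the American Statistical Association* 117. arXiv:2005.08639.

Datta, A. and Stein, M. L. (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. Preprint.

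Dudley, R. M., Giné, E. and Zinn, J. (1991). Uniform and universal Glivenko–Cantelli classes. *Journal of Theoretical Probability* 4.

Farah, I. (1998). Approximate homomorphisms. *Combinatorica* 18.

Fernández-Val, I., Freeman, H. and Weidner, M. (2021). Low-rank approximations of nonseparable panel models. *The Econometrics Journal* 24.

Gishboliner, L., Sudakov, B. and Tomon, I. (2022). Small doubling, atomic structure and ℓ-divisible set families. *Discrete Analysis*. arXiv:2103.16479.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.

Huang, X. (2026). The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

Kalai, G. (2002). A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. *Advances in Applied Mathematics* 29.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research* 21.

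Kerr, D. and Li, H. (2007). Independence in topological and C\*-dynamics. *Mathematische Annalen* 338.

Mendelson, S. and Vershynin, R. (2003). Entropy and the combinatorial dimension. *Inventiones Mathematicae* 152.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13.

Schur, F. and Peters, J. (2024). DecoR: deconfounding time series with robust regression. arXiv:2406.07005.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48.

Tang, T., Li, X. and Li, B. (2026). Identifiability of treatment effects with unobserved spatially varying confounders. arXiv:2602.23291.
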